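# Stagger: Near-Optimal Round Complexity for Large-Batch Convex Optimization with Unknown Layerwise Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch optimizers such as LAMB and 1-bit LAMB use layerwise learning rates to reduce the number of communication rounds. Finding those rates also takes rounds, and we determine how many for smooth convex objectives. Consider $h$ layers whose smoothness constants and distances to the optimum are unknown apart from crude upper bounds. Normalize the error $\epsilon$ so that Nesterov's method with tuned layerwise rates takes $O(\epsilon^{-1/2})$ rounds. If each round may evaluate polynomially many gradients at different points, the worst-case round complexity is
$$\tilde\Theta\big(\epsilon^{-1/2}+(h/\epsilon)^{1/3}\big).$$
The upper bound is attained by a new algorithm, Stagger. It tolerates gradient noise and does not depend on the widths of the layers. The lower bound uses wide layers and holds for every randomized algorithm, even with exact gradients. With one gradient per round, $\Omega(h)$ rounds are necessary at constant accuracy. A large batch therefore reduces the cost of layerwise adaptation from at least linear in $h$ to its cube root, and no polynomial batch does better.

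## 1 Introduction

The running time of distributed training is often set by the number of synchronizations. Large batches reduce this number, provided that the optimizer makes enough progress per step. **LAMB** (You et al., 2020) pursues this goal by giving each layer its own learning rate. **1-bit LAMB** (Li et al., 2021) adds communication compression. Its authors observe that the layerwise coefficients grow and then level off, at different times and heights for different layers. They also find that freezing all coefficients after a warmup slows convergence.

Their convergence theorem treats the coefficient as a given sequence in a bounded range. It leaves open a question underneath the whole approach: *how many rounds does it take to compete with the best layerwise learning rates, and can a larger batch reduce that number?*

Gradient noise is not the only obstacle. An algorithm must also discover which layers tolerate large steps, and a sensitive layer can conceal other sensitive layers until it has been slowed down. This makes the discovery partly sequential.

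We answer the question for convex objectives. Suppose that $f$ is smooth with layerwise constants $L_1,\dots,L_h$, and scale it so that $\sum_l L_l\|x^{*(l)}\|^2\le 1$, where $x^*$ is a minimizer and training starts at $0$. The following table gives the number of rounds needed for error $\epsilon$.

| Layerwise scales | Gradients per round | Rounds | Source |
|---|---|---|---|
| Known | one | $O(\epsilon^{-1/2})$ | Nesterov (1983) |
| Unknown | one | $\Omega(h)$ at constant $\epsilon$ | Theorem 3 |
| Unknown | polynomially many | $\tilde O(\epsilon^{-1/2}+(h/\epsilon)^{1/3})$ | Theorem 1 |
| Unknown | polynomially many | $\tilde\Omega(\epsilon^{-1/2}+(h/\epsilon)^{1/3})$ | Theorem 2 |

Up to logarithms, adaptation is free exactly when the number of layers is at most the number of rounds that the tuned method needs.

The algorithm, **Stagger** (Section 4), applies each layer's updates after a random delay. Freezing a few layers then changes the distribution of the model only slightly. As a result, one batch can be reweighted to resolve a long cascade of freezing decisions (Section 5). Section 6 states the guarantees, and the appendix proves them.

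The scope is theoretical. In our model the gradients in a batch may be evaluated at different copies of the model. The batch size is a polynomial of large degree in $h$, $1/\epsilon$ and a crude bound on the scales. We count rounds and do not count bits. We make no claim about nonconvex training or about the convergence of LAMB itself.

## 2 Related Work and Background

**Unknown diagonal scaling.** Kunstner et al. (2023) compete with the best diagonal preconditioner for strongly convex functions. In dimension $d$, their accepted steps contract the error by $1-1/(\sqrt{2d}\,\kappa)$, where $\kappa$ is the best preconditioned condition number. Gao et al. (2024) and Tyurin et al. (2026) also study sequential methods for this problem, and Jambulapati et al. (2023) treat linear systems. When a box containing the optimum is known, accelerated AdaGrad adapts to coordinatewise smoothness (Ene et al., 2021). The weight norms used by LAMB can be read as a guess of such distances. Here neither the distances nor the smoothness constants are known.

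**Parallel convex optimization.** With a known Euclidean geometry and sufficiently high dimension, polynomially many parallel gradients do not improve the worst-case round complexity (Nemirovski, 1994; Woodworth et al., 2018; Diakonikolas and Guzmán, 2019). In lower dimension, randomized smoothing helps for Lipschitz functions (Duchi et al., 2012). It gives $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds (Bubeck et al., 2019). These bounds depend on the total dimension, whereas ours depend on the number of layers. We are not aware of an earlier tight bound on the parallel cost of an unknown scaling.

**Techniques that we build on.** The upper bound uses the following known ideas:

- anytime averaging (Cutkosky, 2019a; Joulani et al., 2020);
- damping by gradient differences (Attouch et al., 2016);
- optimistic online gradient descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013);
- bets proportional to wealth (Orabona and Pál, 2016), and sums of online learners (Cutkosky, 2019b);
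- reuse of perturbed gradients through importance weights (Carmon et al., 2023).

The new step is to randomize the *clock* of each learner, so that importance weights can simulate freezing.

The lower bound combines Nemirovski's chain with hidden groups of layers. Hidden groups also underlie the cube-root lower bound of Karp et al. (1988) for finding a matroid basis. The additional difficulty here is to hide the groups inside a convex function with small smoothness constants on all the other layers.

## 3 Motivation and Insights

This section is informal, and the proofs do not rely on it.

### 3.1 One gradient may reveal only one sensitive layer

Call a layer *stiff* if its smoothness constant is large and its optimal displacement is zero. Stiff layers contribute nothing to $\sum_lL_l\|x^{*(l)}\|^2$, so they cost the tuned method nothing. An untuned method has to identify them. If the objective contains the maximum of their penalties, a gradient shows only the largest penalty. This leads to the $\Omega(h)$ bound.

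### 3.2 A large batch sees only a short distance ahead

Now let each penalty depend on the average displacement of a hidden group of $k$ layers. Independent perturbations of the layers change this average by a relative amount of about $1/\sqrt k$. A batch of perturbed models can therefore look about $1/\sqrt k$ of a step ahead.

If the tuned method takes $T$ steps, we should expect each round either to advance $1/\sqrt k$ of a step or to expose $k$ layers. The total is
$$T\sqrt k+h/k.$$
Its minimum over $k\ge1$ has order $T+(hT^2)^{1/3}$.

### 3.3 Freezing a layer amounts to delaying it

To combine this observation with acceleration, the perturbations must follow each layer's changing direction of motion. They must also avoid adding a new error at every step.

Random delays do both. Each delayed trajectory is an exact averaging trajectory, so it obeys the same energy inequality as an undelayed one. Moreover, a layer that was frozen $m$ ticks ago looks like an unfrozen layer whose delay is longer by $m$.

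## 4 Stagger Algorithm

**Problem setting.** We minimize $f$ over $x=(x^{(1)},\dots,x^{(h)})$, where $x^{(l)}\in\mathbb R^{d_l}$. In each of $Q$ rounds, an algorithm chooses at most $P$ points using its randomness and the earlier answers. It then receives gradients at all of them. After the last round it outputs $\hat x$.

**Notations and definitions.**

- $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto its unit ball.
- $\|x\|_L^2=\sum_lL_l\|x^{(l)}\|^2$ and $\|g\|_{1/L}^2=\sum_l\|g^{(l)}\|^2/L_l$.
- $c$ and $C$ denote positive absolute constants.
- Intervals of ticks or indices contain integers only.

**Assumption 1.** The function $f$ is convex and differentiable, with a minimizer $x^*$ and minimum $f^*$. There are $L_1,\dots,L_h>0$ such that:

1. **Layerwise smoothness:** $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|y-x\|_L^2$ for all $x,y$.
2. **Normalization:** $\|x^*\|_L\le1$.
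3. **Crude bounds:** $L_l\le\Gamma$ and $\|x^{*(l)}\|\le1$ for all $l$.

The algorithm knows $\Gamma\ge1$, but not $L_l$ or $\|x^{*(l)}\|$. We use the standard consequences
$$\|\nabla f(x)-\nabla f(y)\|_{1/L}^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\|x-y\|_L^2,\qquad \|\nabla f(x)\|_{1/L}^2\le2(f(x)-f^*).\tag{1}$$

**Parameters.** For $\epsilon\le1/2$, set
$$\Lambda=\lceil C_1\log_2(2h\Gamma/\epsilon)\rceil,\qquad N=2^\Lambda,\qquad T=\lceil C_2\Lambda^{3/2}\epsilon^{-1/2}\rceil.$$
A *learner* is a triple $e=(l,R,G)$, where $l$ is a layer and $R\in[1/N,2]$ and $G\in[1/N,N]$ are powers of two. It proposes updates for layer $l$ only. There are $n\le9h\Lambda^2$ learners.

Put $\beta=1/(nT)$ and $\eta=N^{-2}$. We first fix a large $C_2\ge14$, and then choose $C_1$ large enough that
$$N\ge100\,\Gamma n^2T.\tag{2}$$

**Delays.** Let $\lambda=2\ln(4n)$, and let $q$ be the distribution on $\mathbb Z$ with $q(i)\propto e^{-\lambda|i-N/2|/N}$. Let $p$ be $q$ conditioned on $[0,N]$. Each learner has an independent delay $\tau_e\sim p$.

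**The delayed model.** An epoch starts at a point $z$ and lasts $TN$ *ticks*. Many ticks will be processed in one round.

Learner $e$ chooses vectors $w_{e,0},\dots,w_{e,T-1}$ and has a freezing time $\phi_e$, initially infinite. These choices form the *plan*. Define
$$I_j(\tau_e)=(jN+\tau_e,\ (j+1)N+\tau_e].$$
For $1\le t\le TN$, set $W_{e,t}=w_{e,j}$ if $t\le\phi_e$ and $t\in I_j(\tau_e)$ for some $j\ge0$. Otherwise set $W_{e,t}=0$. With $W_t=\sum_eW_{e,t}$, the model is
$$X_t(\tau)=\frac{A_0z+\sum_{s=1}^tW_s}{A_t},\qquad A_t=TN+t.\tag{3}$$
The plan is the same for every $\tau$. In the description and analysis of Stagger, $\mathbb E$ averages over $\tau$ with the plan held fixed.

**Losses and accounts.** Let $g_t=\nabla f(X_t)$, extended by $g_t=g_0$ for $t<0$ and $g_t=g_{TN}$ for $t>TN$. Put $\dot g_t=g_t-g_{t-1}$ and $\tilde g_t=g_t+N\dot g_t$. The *losses* and the *account* of a learner in layer $l$ are
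$$\ell_{e,j}=\frac1N\,\mathbb E\sum_{t\in I_j(\tau_e)}\tilde g_t^{(l)}\quad(j\ge-2),\qquad a_e(t)=\beta-\frac1N\sum_{s=1}^t\mathbb E\langle\tilde g_s,W_{e,s}\rangle.\tag{4}$$
An estimate $\hat\ell_{e,j}$ becomes available after tick $(j+2)N$.

**The learner's rule.** Dropping the index $e$, start with $y_{-2}=y_{-1}=0$ and $M_{-2}=M_{-1}=\beta$. For $j\ge0$, set
$$
\begin{aligned}
v_j&=\Pi(y_{j-2}-\hat\ell_{j-2}/G), &\qquad y_j&=\Pi(y_{j-2}-\hat\ell_j/G),\\
r_j&=\min\Big\{R,\ \frac{\max_{i\le j-2}M_i}{18G}\Big\}, & w_j&=r_jv_j,\qquad M_j=M_{j-1}-\langle\hat\ell_j,w_j\rangle .
\end{aligned}\tag{5}
$$
The coefficient $r_j$ grows with the learner's past gains. The vector $w_j$ can be computed after tick $jN$.

> **Algorithm 1: Stagger**
>
> **Initialize** $z=0$. Repeat the following for $\lceil\log_{4/3}(1/\epsilon)\rceil$ epochs.
>
> 1. Estimate $\nabla f(iz/N)$ for $i=0,\dots,N$. Take the largest $i$ whose estimate has inner product at most $2n\eta$ with $z$, or $i=0$ if there is none. Replace $z$ by $iz/N$.
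> 2. Reset all learners.
> 3. For $t=1,\dots,TN$:
>    - If $t=jN+1$, compute every $w_{e,j}$ by (5).
>    - Estimate every $a_e(t)$. If $e$ is not frozen and its estimate is negative, set $\phi_e=t$.
> 4. Replace $z$ by $\mathbb EX_{TN}$, which requires no queries.
>
> **Output** $z$.

## 5 Proposed Round Design

It remains to obtain the estimates in few rounds. Set
$$k=\big\lceil(n/(\lambda T))^{2/3}\big\rceil,\qquad K=\big\lfloor N/(2\lambda\sqrt k)\big\rfloor.$$
Step 1 takes one round. Now consider a round that starts after tick $t_0$. Let $X_t^\circ$ be the model (3) that would result if no further learner were frozen. Until the next multiple of $N$, this model is known for every nonnegative delay vector.

**Sampling.** For each of the next $K$ ticks, stopping at the next multiple of $N$, draw $S$ fresh vectors $\tau'\sim q^{\otimes n}$. Query the gradient at every $X_t^\circ(\tau')$, all in one batch. A sample with a negative entry contributes zero and is not queried.

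**Reweighting.** Process the ticks in order, without further queries. At tick $t$, let $m_e=t-\phi_e$ for each learner frozen earlier in this round, and let $m_e=0$ for the others. Then
$$X_t(\tau)=X_t^\circ(\tau+m).\tag{6}$$
Treat a sample $\tau'$ for tick $t$ as a sample with delay $\tau'-m$ and weight
$$\prod_e\frac{p(\tau'_e-m_e)}{q(\tau'_e)}.\tag{7}$$
The weighted sample averages give the estimates of (4).

**Stopping.** End the round when its ticks are exhausted, or as soon as more than $k$ learners have been frozen in it.

## 6 Theoretical Evaluation

**Convergence analysis.**

**Theorem 1.** *Let $0<\epsilon,\delta\le1/2$. Suppose that Assumption 1 holds and that queries return independent unbiased gradients with variance at most $\sigma^2$. With a batch size $P=(1+\sigma^2)\,\mathrm{poly}(h,\Gamma,1/\epsilon)/\delta$, Stagger uses*
$$Q=O\Big(\big(\epsilon^{-1/2}+(h/\epsilon)^{1/3}\big)\log^4(2h\Gamma/\epsilon)\Big)$$
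*rounds. Its output satisfies $f(\hat x)-f^*\le\epsilon$ with probability at least $1-\delta$.*

Neither $P$ nor $Q$ depends on the widths $d_l$.

**Optimality analysis.** In the next two theorems, queries may have any norm, and they return exact function values as well as exact gradients.

**Theorem 2.** *Let $h,P\ge1$, $\Gamma\ge h$ and $0<\epsilon\le c$. There are widths $d_l\le\mathrm{poly}(h,1/\epsilon,\log 2P)$ with the following property. For every randomized algorithm with batch size $P$ and*
$$Q<c\left(\epsilon^{-1/2}+\Big(\frac{h}{\epsilon\log(2hP/\epsilon)}\Big)^{1/3}\right),$$
*some $f$ satisfying Assumption 1 gives $f(\hat x)-f^*>\epsilon$ with probability at least $0.9$.*

**Theorem 3.** *Let $h\ge1/c$, $\Gamma\ge h^2$ and $d_1=\dots=d_h=1$. For every randomized algorithm with $QP\le ch$, some $f$ satisfying Assumption 1 gives $f(\hat x)-f^*>c$ with probability at least $0.9$.*

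Theorems 1 and 2 match up to logarithms whenever $h\le\Gamma\le\mathrm{poly}(h/\epsilon)$ and $P$ is a sufficiently large polynomial in $h/\epsilon$. Theorem 3 shows that a large batch is necessary for this round complexity, even without noise.

Restarting gives a linear rate for strongly convex objectives.

**Corollary 1.** *Let $f$ be $1$-smooth and $1/\kappa$-strongly convex in $\|\cdot\|_L$, for an unknown $L\in[1,\Gamma]^h$. Given $\kappa$, $\Gamma$ and a bound $\Delta\ge f(x_0)-f^*$, one can reach error $\Delta/2$ with probability $1-\delta$ in*
$$O\big((\sqrt\kappa+(h\kappa)^{1/3})\log^4(2h\Gamma\kappa)\big)$$
*rounds of $\mathrm{poly}(h,\Gamma,\kappa)/\delta$ exact gradients.*

## 7 Conclusion

For smooth convex objectives with polynomially bounded scales and polynomial batches, unknown layerwise learning rates add $(h/\epsilon)^{1/3}$ rounds to the tuned complexity, up to logarithms. Random delays attain this bound by letting one batch support many freezing decisions. The smallest sufficient batch size remains open, as does the corresponding question for nonconvex objectives.

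## A Appendix

We first justify the estimates and derive an energy inequality for the update. We then prove the three theorems and the corollary.

### A.1 Analysis of the updating form

Each $\|w_{e,j}\|$ is at most $2$. By induction, $z$, $W_t$ and $X_t$ have norm at most $2n$ for all nonnegative delays. Equation (3) gives
$$A_{t-1}(X_t-X_{t-1})=W_t-X_t.\tag{8}$$
Since $\nabla f$ is $\Gamma$-Lipschitz and $\|x^*\|\le\sqrt h$,
$$\|g_t\|\le3\Gamma n,\qquad\|\dot g_t\|\le\frac{4\Gamma n}{TN}.\tag{9}$$

**Lemma 1.** *An epoch takes $O(\lambda T+(\lambda T)^{2/3}n^{1/3})$ rounds. For a suitable $S=(1+\sigma^2)N^{O(1)}/\delta$, all estimates in all epochs have error at most $\eta$ with probability at least $1-\delta$.*

*Proof.* At most $n/k$ rounds end because of freezing. At most $T$ end at a multiple of $N$. Every other round of Step 3 processes $K\ge N/(4\lambda\sqrt k)$ ticks. The total is at most $1+n/k+T+4\lambda T\sqrt k$, which proves the first claim.

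The losses and accounts are affine functions of the vectors
$$Z_{t,e,i}=\mathbb E[g_t\mathbf 1\{\tau_e=i\}].$$
Their coefficients are known, and the norms of the coefficients sum to at most $12TN^2$. It therefore suffices to estimate each $Z_{t,e,i}$ to within $N^{-5}$. For $t\le0$, the estimates come from Step 1, where we average $S$ gradients at each point.

For $t\ge1$, condition on earlier rounds and on the samples for earlier ticks of the current round. This fixes $m$, and the samples for tick $t$ are still fresh. By (6), their weighted average is unbiased.

The mass of $q$ outside $[0,N]$ is at most $e^{-\lambda/2}=1/(4n)$. For $0\le m_e\le K$,
$$\sum_i\frac{q(i-m_e)^2}{q(i)}=1+\sum_iq(i)\Big(\frac{q(i-m_e)}{q(i)}-1\Big)^2\le1+(e^{\lambda K/N}-1)^2\le1+\frac1k.$$
At most $k$ entries of $m$ are nonzero. Hence the second moment of (7) is at most $(1-\frac1{4n})^{-2n}(1+\frac1k)^k\le6$.

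By (9), each estimate has mean squared error at most $6(9\Gamma^2n^2+\sigma^2)/S$. There are $N^{O(1)}$ estimates, so Chebyshev's inequality and a union bound finish the proof. ∎

For the rest of the upper bound, assume that all estimates have error at most $\eta$. Fix an epoch and its complete plan. Let $z$ be its starting point after Step 1, and define
$$V_l=N\sum_{t=1}^{TN}\mathbb E\|\dot g_t^{(l)}\|^2,\qquad\Theta_l=\frac1N\sum_{t=1}^{TN}\mathbb E\,\tilde g_t^{(l)}.$$

**Lemma 2.** *Step 1 increases $f$ by at most $T^{-2}$. Every learner satisfies $a_e(TN)\ge-\beta$. Moreover,*
$$2T\big(f(\mathbb EX_{TN})-f^*\big)\le\frac{3T}2\big(f(z)-f^*\big)+\frac3T-\sum_ea_e(TN)+\sum_l\Big(\|x^{*(l)}\|\|\Theta_l\|-\frac{TV_l}{L_l}\Big).\tag{10}$$

*Proof.* Let $z'$ be the point before Step 1, and let $\psi(s)=f(sz')$. The estimated derivatives of $\psi$ have error at most $2n\eta$. Thus $\langle\nabla f(z),z\rangle\le4n\eta\le1/T$. If the chosen index $i$ is less than $N$, then $\psi'((i+1)/N)>0$. Smoothness and convexity then give
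$$\psi(i/N)\le\psi((i+1)/N)+2\Gamma n^2/N^2\le\psi(1)+T^{-2}.$$

Before its freezing tick, an account is at least $-\eta\ge-\beta/2$. By (9) and (2), one tick changes it by at most $14\Gamma n/N\le\beta/2$. It is constant after freezing. This proves the second claim.

For the last claim, fix $\tau$ and put
$$\Delta_t=f(X_t)-f^*,\qquad b_t=\langle g_t,X_t-x^*\rangle-\Delta_t\ge0.$$
Convexity and (8) give
$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le\Delta_t+\langle g_t,W_t-X_t\rangle\le\langle g_t,W_t-x^*\rangle.$$
Using convexity at $X_{t-1}$, then (8) and (1), we also have
$$b_t-b_{t-1}\le\langle\dot g_t,X_t-x^*\rangle\le\langle\dot g_t,W_t-x^*\rangle-TN\|\dot g_t\|_{1/L}^2.$$
Divide the first inequality by $N$, add the second, and sum over $t$:
$$2T\Delta_{TN}\le T\Delta_0+b_0+\frac1N\sum_t\langle\tilde g_t,W_t-x^*\rangle-TN\sum_t\|\dot g_t\|_{1/L}^2.$$
By (1), $b_0\le1/T+\sqrt{2\Delta_0}\le2/T+T\Delta_0/2$. Take expectations and use Jensen's inequality, (4) and $n\beta=1/T$ to obtain (10). ∎

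### A.2 Proof of Theorem 1

Lemma 2 shows that no learner loses much. We now show that one learner in each layer gains enough.

Fix a layer $l$. Let $R$ be the smallest grid value with $R\ge2\|x^{*(l)}\|$. Let $G$ be the smallest grid value with
$$G\ge12\big(\sqrt{V_l}+L_lR/T\big).\tag{11}$$
Such a $G$ exists by (9) and (2). The learner $e=(l,R,G)$ is selected after the epoch, for the analysis only.

In the next three lemmas we omit the index $e$ and the superscript $(l)$. The algorithm never uses $\hat\ell_{T-1}$, so we set it equal to $\ell_{T-1}$. Note that $4(T+1)\eta\le1/N\le G$.

**Lemma 3.**

*(a) We have $\sum_{j=-1}^{T-1}\|\hat\ell_j-\hat\ell_{j-1}\|^2\le G^2$.*

*(b) Let $0\le j<T$, and let $J\subseteq(jN,(j+2)N]$ be an interval with $|J|\le N$. For every $i\in[0,N]$,*
$$\Big\|\mathbb E\Big[\frac1N\sum_{t\in J}\tilde g_t\ \Big|\ \tau_e=i\Big]-\frac{|J|}N\hat\ell_j\Big\|\le G.$$

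*Proof.* For any interval $(t_1,t_2]$,
$$\frac1N\sum_{t\in(t_1,t_2]}\tilde g_t=\frac1N\sum_{t\in(t_1,t_2]}g_t+g_{t_2}-g_{t_1}.\tag{12}$$
Applying this to two consecutive intervals with the same delay vector gives
$$\|\ell_j-\ell_{j-1}\|\le2\sum_{t\in((j-1)N,(j+2)N]}\mathbb E\|\dot g_t\|.$$
Each window has $3N$ ticks, and each tick lies in at most three windows. By Cauchy–Schwarz, $\sum_j\|\ell_j-\ell_{j-1}\|^2\le36V_l\le G^2/4$. Estimation adds at most $2\eta\sqrt{T+1}\le G/2$ to the square root of this sum. This proves (a).

Changing $\tau_e$ alone moves $X_t$ by at most $R/T$, and only in layer $l$. By (1), it changes the gradient in that layer by at most $L_lR/T$. Since the delays are independent,
$$\|\mathbb E[g_t\mid\tau_e=i]-\mathbb Eg_t\|\le L_lR/T.$$
Also, $\|\mathbb Eg_t-\mathbb Eg_{t'}\|\le\sqrt{2V_l}$ whenever $|t-t'|\le2N$.

Let $\mathcal K$ be the convex hull of all the conditional means $\mathbb E[g_t\mid\tau_e=i]$ with $jN\le t\le(j+2)N$. By (11), its diameter is at most $G/6$. By (12), the conditional expectation in (b) is within $G/6$ of $(|J|/N)\mathcal K$. Likewise, $\ell_j$ is within $G/6$ of $\mathcal K$. The total error is at most $G/2+\eta\le G$. ∎

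Write $s_j=-\langle\hat\ell_j,v_j\rangle$ and $s(I)=\sum_{j\in I}s_j$.

**Lemma 4.** *For every interval $I=[i,j]\subseteq[0,T-1]$,*
$$s(I)\ge\Big\|\sum_{m\in I}\hat\ell_m\Big\|-6G,\tag{13}$$
$$M_j-M_{i-1}\ge r_i\,s(I)-6G(r_j-r_i)\ge-6Gr_j.\tag{14}$$

*Proof.* Let $\|u\|\le1$. The optimality conditions of the two projections in (5) give
$$\langle\hat\ell_m,y_m-u\rangle\le\tfrac G2\big(\|y_{m-2}-u\|^2-\|y_m-u\|^2-\|y_m-y_{m-2}\|^2\big),$$
$$\langle\hat\ell_{m-2},v_m-y_m\rangle\le\tfrac G2\big(\|y_m-y_{m-2}\|^2-\|v_m-y_m\|^2\big).$$
Add these and apply Young's inequality to $\langle\hat\ell_m-\hat\ell_{m-2},v_m-y_m\rangle$:
$$\langle\hat\ell_m,v_m-u\rangle\le\tfrac G2\big(\|y_{m-2}-u\|^2-\|y_m-u\|^2\big)+\tfrac1{2G}\|\hat\ell_m-\hat\ell_{m-2}\|^2.$$
Sum over $m\in I$. The even and odd indices each telescope to at most $2G$. By Lemma 3(a), the last terms sum to at most $2G$. Optimizing over $u$ proves (13).

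Summation by parts gives
$$M_j-M_{i-1}=r_i\,s(I)+\sum_{m=i+1}^j(r_m-r_{m-1})\,s([m,j]).$$
The coefficients $r_m$ are nondecreasing, so (13) implies (14). ∎

**Lemma 5.** *The selected learner is never frozen, and*
$$a_e(TN)\ge\tfrac R2\|\Theta_l\|-C\Lambda^{3/2}RG.$$

*Proof.* **The learner survives.** Let $t\in(jN,(j+1)N]$, and suppose that the learner was not frozen before tick $t$. For every delay, the updates with indices at most $j-2$ have been fully applied. Those with indices greater than $j$ have not begun.

The updates $j-1$ and $j$ have been applied in expected fractions $1\ge\pi_1\ge\pi_2\ge0$. Here we set $w_{-1}=0$, and $\pi_1=1$ if $j=0$. By Lemma 3(b), each of these two updates contributes an error of at most $Gr_j$. The estimates for the completed updates contribute at most $T\eta r_j\le Gr_j$. Thus
$$
\begin{aligned}
a_e(t)&\ge M_{j-2}+\pi_1(M_{j-1}-M_{j-2})+\pi_2(M_j-M_{j-1})-3Gr_j\\
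&\ge\min\{M_{j-2},M_{j-1},M_j\}-3Gr_j.
\end{aligned}\tag{15}
$$
Let $\bar M=\max_{i\le j-2}M_i\ge\beta$. By (14), the minimum in (15) is at least $\bar M-6Gr_j$. Since $18Gr_j\le\bar M$, we obtain $a_e(t)\ge\bar M/2\ge\eta$. So the learner is not frozen at tick $t$. The same bound shows that every $M_j$ is nonnegative.

**The growth phase is cheap.** Put $H=\max_{0\le j<T}\|\hat\ell_j\|$ and $s_{\rm all}=s([0,T-1])$. By (2), $R/r_0\le N^2$. Hence the indices with $r_j<R$ split into at most $2\Lambda$ intervals $[i,j]$ on which $r_j\le2r_i$.

On such an interval, $M_{j-2}\le18Gr_j\le36Gr_i$. If $[i,j-2]$ is nonempty, (14) gives $s([i,j-2])\le42G$. In either case, $s([i,j])\le42G+2H$.

All remaining indices have $r_j=R$, and $M$ is nonnegative when they begin. Therefore
$$M_{T-1}\ge R\,(s_{\rm all}-84\Lambda G-4\Lambda H).$$
If there are no remaining indices, this holds because the right side is nonpositive. By (15),
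$$a_e(TN)\ge M_{T-1}-2RH-3RG.$$

**Comparison with $\Theta_l$.** The vectors $\Theta_l$ and $\sum_{j=0}^{T-1}\ell_j$ differ only through the ticks in $(0,\tau_e]$ and $(TN,TN+\tau_e]$. By Lemma 3(b), each of these two parts has norm at most $H+G$. With (13) and $T\eta\le G$, this gives $\|\Theta_l\|\le s_{\rm all}+2H+9G$. Hence
$$a_e(TN)-\tfrac R2\|\Theta_l\|\ge R\Big(\tfrac12s_{\rm all}-(4\Lambda+3)H-(84\Lambda+8)G\Big).\tag{16}$$

It remains to absorb $H$. Take $m=8\Lambda+6\le T$ consecutive indices that include one with $\|\hat\ell_j\|=H$. By Lemma 3(a), every loss in this interval is within $\sqrt m\,G$ of that one. Apply (13) to this interval and to the intervals before and after it:
$$s_{\rm all}\ge mH-m^{3/2}G-18G.$$
Substituting this in (16) cancels $H$ and proves the lemma. ∎

**Proof of Theorem 1.** Write $R_l$ and $G_l$ for the values selected in layer $l$. By their minimality and (2),
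$$\sum_lL_lR_l^2\le16+\frac{h\Gamma}{N^2}\le17,\qquad G_l\le24\Big(\sqrt{V_l}+\frac{L_lR_l}T\Big)+\frac1N.$$
In (10), apply Lemma 5 to the selected learners and $a_e(TN)\ge-\beta$ to the others. The terms after $\frac{3T}{2}(f(z)-f^*)$ then sum to at most
$$\frac4T+\sum_l\Big(C\Lambda^{3/2}R_lG_l-\frac{TV_l}{L_l}\Big)\le\frac{C'\Lambda^3}T.$$
The last step uses $a\sqrt V-TV/L\le a^2L/(4T)$ and $\sum_lR_l/N\le1/T$.

Including Step 1, an epoch therefore changes an error $\Delta$ to at most $\frac34\Delta+C''\Lambda^3/T^2$. The constant $C''$ does not depend on $C_1$ or $C_2$. The initial error is at most $\frac12\|x^*\|_L^2\le\frac12$. So the final error is at most
$$\epsilon/2+4C''\Lambda^3/T^2\le\epsilon$$
when $C_2$ is large.

There are $O(\Lambda)$ epochs, and $\lambda=O(\Lambda)$. Lemma 1 now gives the stated number of rounds. Each round uses at most $(N+1)S$ queries. ∎

### A.3 Proof of Theorem 2

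The notation in this subsection is independent of Sections 4 and 5.

**Two smooth functions.** Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. For $\rho>0$, define
$$\operatorname{smax}_\rho(a)=\frac\rho2+\max_{\pi}\Big(\langle\pi,a\rangle-\frac\rho2\|\pi\|^2\Big),$$
where $\pi$ ranges over probability vectors. We use the following properties.

- The function is convex and nondecreasing, and it commutes with adding a common constant to all entries.
- Its gradient is a probability vector and is $1/\rho$-Lipschitz.
- Its value lies between $\max_ia_i$ and $\max_ia_i+\rho/2$.
- Deleting entries cannot increase it. Deleting entries that are more than $\rho$ below the maximum leaves it unchanged.

The last property holds because the maximizer is $\pi_i=(a_i-r)_+/\rho$ for some $r\ge\max_ia_i-\rho$.

**The random instance.** Fix integers $T,K\ge1$ and set
$$\Lambda=\lceil C\log(2TKP)\rceil,\quad m=\lceil CK^2\Lambda\rceil,\quad s=64Km,\quad b=\sqrt s/m,\quad R_0=70T^{3/2}.$$
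There are $T$ *stages*, each with $s$ *cells*. Each cell is a copy of $\mathbb R^D$, where $D=\lceil3200KR_0^2\Lambda\rceil$.

Each cell $i$ has an independent uniformly random unit vector $u_i$. Independently, each stage $k$ has uniformly random disjoint sets $S_{k,1},\dots,S_{k,K}$ of $m$ cells each. These cells are *stiff*, and the others are *soft*. Let $z_k(x)\in\mathbb R^s$ list the values $\langle u_i,x_i\rangle$ in stage $k$.

For one stage, for $z\in\mathbb R^s$ and for $\theta\ge0$, define
$$
\begin{aligned}
\operatorname{clip}_\theta(\zeta)&=\zeta-H(\zeta-\theta)+H(-\zeta-\theta),\\
y_j(z,\theta)&=b^2\sum_{i\in S_{k,j}}\operatorname{clip}_\theta(z_i/b),\\
E(z,\theta)&=4b^2\sum_{i=1}^s\big[H(z_i/b-\theta)+H(-z_i/b-\theta)\big].
\end{aligned}
$$
Note that $|\operatorname{clip}_\theta(\zeta)|\le\min\{|\zeta|,\theta+\frac12\}$. Clipping prevents a query that is concentrated on a few cells from revealing their groups. The term $E$ restores convexity and does not depend on the groups.

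With $\nu(z)=\sqrt{\|z\|^2+16}$, $\alpha(z)=\sum_iz_i/\sqrt s$ and $\gamma_j=4-j/K$, put
$$\omega_k(z,\theta)=\operatorname{smax}_{1/(4K)}\big(\theta/2,\gamma_1y_1,\dots,\gamma_Ky_K\big)+E+H(\nu-\theta),$$
$$q_k(z)=A_k-\alpha(z)+\min_{\theta\ge0}\omega_k(z,\theta),\qquad A_k=8(2T-k).$$
The hard function is
$$F(x)=\operatorname{smax}_1\Big(0,\ \sqrt{1+\|x\|^2}-R_0,\ q_1(z_1(x)),\dots,q_T(z_T(x))\Big).$$
Let $F_{k,j}$ be obtained by deleting all stages after $k$, and deleting the entries $\gamma_iy_i$ with $i>j$ in stage $k$. Then $F_{k,j}\le F$.

**Lemma 6.** *The functions $F$ and $F_{k,j}$ are convex and differentiable. In their definitions, every minimizing $\theta$ satisfies $\theta\ge7\nu/8$. For an absolute constant $C_0$, the function $F$ is smooth with constant $C_0$ on soft cells and $C_0K^2$ on stiff cells. Its minimum is $0$, attained at a point of norm at most $64T^{3/2}$ that vanishes on the stiff cells.*

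*Proof.* Move $E$ inside the smoothed maximum. With $\zeta=z_i/b$, a cell in $S_{k,j}$ contributes
$$b^2\big[\gamma_j\zeta+(4-\gamma_j)H(\zeta-\theta)+(4+\gamma_j)H(-\zeta-\theta)\big]$$
to $\gamma_jy_j+E$. Thus $\gamma_jy_j+E$ is jointly convex in $(z,\theta)$ and nonincreasing in $\theta$. It follows that $\omega_k$ is jointly convex, so $q_k$ is convex.

We also have $\omega_k\ge\theta/2$ and $\partial_\theta\omega_k\le\frac12-H'(\nu-\theta)$. Hence a minimizing $\theta$ exists, and every minimizer is at least $\nu-\frac12\ge7\nu/8$.

Now fix $\theta$. The function $E+H(\nu-\theta)$ is $O(1)$-smooth in $z$. The functions $\gamma_jy_j$ depend on disjoint sets of stiff cells. Their gradients are $4$-Lipschitz and have norm at most $32\sqrt K$. So their smoothed maximum with $\theta/2$ is $O(K^2)$-smooth and depends only on stiff cells.

At any $z$, fixing a minimizing $\theta$ gives a smooth upper bound that touches the convex function $q_k$. Hence $q_k$ is differentiable there, with the same gradient and the same quadratic upper bound.

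At this $\theta$, at most $\|z\|^2/(b\theta)^2$ coordinates contribute to $\nabla_zE$, each by at most $4b$. Thus $\|\nabla_zE\|\le32/7$, and
$$|q_k(z+v)-q_k(z)|\le7\|v\|+32\sqrt K\,\|v_{\rm stiff}\|.\tag{17}$$
The quadratic remainder of $F$ is at most the largest remainder of its entries, plus half the sum of their squared increments. The stages use disjoint cells, so (17) gives the stated smoothness. The same arguments apply to $F_{k,j}$.

Finally, set $x_i^*=64Tu_i/\sqrt s$ on soft cells and $x_i^*=0$ on stiff cells. Then $\alpha=63T$ in each stage. Taking $\theta=\nu\le64T+4$ gives $E=0$, all $y_j=0$, and $\omega_k\le32T+3$. Every entry of the outer maximum other than $0$ is therefore below $-1$. So $F(x^*)=0$, while $F\ge0$ everywhere. ∎

Fix $(k,j)$. Let $U$ be the set of cells of stage $k$ outside $S_{k,1},\dots,S_{k,j-1}$. For a point $x$, write $z=z_k(x)$ and
$$\bar y(\theta)=\frac{b^2m}{|U|}\sum_{i\in U}\operatorname{clip}_\theta(z_i/b).$$
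Call $x$ *typical for $(k,j)$* if
$$|y_i(z,\theta)-\bar y(\theta)|\le\frac{\nu(z)+\theta}{1000K}\qquad\text{for all }i\ge j\text{ and all }\theta\ge0,\tag{18}$$
$$40\sqrt K\,\|z_{k'}(x)\|\le\|x\|/R_0\qquad\text{for all }k'>k.\tag{19}$$

**Lemma 7.** *Condition on all data of the stages before $k$, the unit vectors of stage $k$, and $S_{k,1},\dots,S_{k,j-1}$. Any fixed $x$ is typical for $(k,j)$ with probability at least $1-1/(10TKP)$.*

*Proof.* Each $S_{k,i}$ with $i\ge j$ is a uniformly random $m$-subset of $U$. For fixed $\theta$, the sum $y_i$ has mean $\bar y$. Its terms have absolute value at most $b^2(\theta+\frac12)$. Their second moments sum to at most $mb^2\|z\|^2/|U|\le2\nu^2/m$.

Sampling without replacement has no larger exponential moments than sampling with replacement (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore applies. Since $b^2=64K/m$, with probability at least $1-2e^{-\Lambda}$,
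$$|y_i-\bar y|\le2\nu\sqrt{\frac\Lambda m}+\frac{86K\Lambda}m\Big(\theta+\frac12\Big)\le\frac{\nu+\theta}{2000K}.$$

Both $y_i$ and $\bar y$ are $64K$-Lipschitz in $\theta$, and both are constant for $\theta\ge\nu/b$. So (18) follows from this bound on a grid of spacing $\nu/(10^6K^2)$. The grid has $O(K^2\sqrt m)$ points.

For (19), use the spherical bound $\Pr(|\langle u_i,x_i\rangle|>r\|x_i\|)\le2e^{-Dr^2/2}$ with $r=1/(40\sqrt KR_0)$. The total failure probability is $O(K^3\sqrt m+Ts)\,e^{-\Lambda}$. This is small enough once the constant in $\Lambda$ is large. ∎

**Lemma 8.** *If $x$ is typical for $(k,j)$, then $F(x)=F_{k,j}(x)\ge8T$ and $\nabla F(x)=\nabla F_{k,j}(x)$.*

*Proof.* By Lemma 6, it suffices to consider $\theta\ge7\nu/8\ge3.5$. For these values, the error in (18) is at most $\theta/(400K)$.

*Later groups are inactive.* Let $i>j$. If $\bar y\le\theta/10$, then
$$\gamma_iy_i\le0.41\,\theta<\frac\theta2-\frac1{4K}.$$
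If $\bar y>\theta/10$, then
$$\gamma_jy_j-\gamma_iy_i\ge\frac{\bar y}K-\frac{8\theta}{400K}\ge\frac{0.08\,\theta}K>\frac1{4K}.$$
In both cases the entry $\gamma_iy_i$ can be deleted.

*The current stage is unsolved.* There are at most $s/64$ cells outside $U$. They contribute at most $\|z\|/8\le\theta/7$ to $\alpha$.

For cells in $U$, use $\zeta\le\operatorname{clip}_\theta(\zeta)+H(\zeta-\theta)$. Their contribution is at most $(|U|/s)\,\bar y+E/(256K)$. Consequently,
$$\alpha\le\frac\theta6+(y_j)_++E\le\max\{\theta/2,\ \gamma_jy_j\}+E\le\omega_k.$$
Thus $F(x)\ge q_k(z)\ge A_k\ge8T$.

*Later stages are inactive.* Taking $\theta=4$ shows that $q_{k'}(0)\le A_{k'}+3$. For $k'>k$, (17) and (19) give
$$q_{k'}(z_{k'}(x))\le A_k-5+\|x\|/R_0.$$
If $\|x\|\le3R_0$, this is at most $q_k(z)-2$. Otherwise,
$$\sqrt{1+\|x\|^2}-R_0\ge R_0+\|x\|/3\ge A_k+\|x\|/R_0.$$
In both cases stage $k'$ can be deleted.

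We have shown that $F(x)=F_{k,j}(x)$. The differentiable function $F-F_{k,j}$ is nonnegative and vanishes at $x$, so its gradient vanishes there as well. ∎

**Proof of Theorem 2.** Consider an algorithm with $Q<TK$, and treat its output as a query in round $Q+1$. Run it in an auxiliary experiment in which round $(k-1)K+j$ is answered using $F_{k,j}$.

The queries in that round depend only on the algorithm's randomness and on the data conditioned on in Lemma 7. By a union bound, all queries are typical with probability at least $0.9$. On this event, Lemma 8 and induction show that the run coincides with the run on $F$, and that $F(\hat x)\ge8T$. Averaging over the instance gives a fixed $F$ with the same failure probability.

Rescale by $r=64T^{3/2}$, setting $f(x)=F(rx)/(C_0r^2)$. The smoothness constants become $1$ on soft cells and $K^2$ on stiff cells. The minimizer has norm at most $1$ and is supported on soft cells. The error is at least $1/(512C_0T^2)$. This exceeds $\epsilon$ for $T=\lfloor(1024C_0\epsilon)^{-1/2}\rfloor$.

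There are $O(TK^3\Lambda)$ cells. For a small constant $c'$, let
$$K_0=\Big\lfloor c'\Big(\frac h{T\log(2hP/\epsilon)}\Big)^{1/3}\Big\rfloor.$$

- If $K_0\ge1$, take $K=K_0$. There are at most $h$ cells and $K^2\le h\le\Gamma$. Make each cell a layer.
- If $K_0=0$, take $K=1$. All cells have smoothness constant $1$. Merge them into one layer.

Add layers on which $f$ does not depend until there are $h$ layers. Assumption 1 holds in both cases. The algorithm fails whenever $Q<T\max\{1,K_0\}$, which gives the stated bound. ∎

### A.4 Proof of Theorem 3

We use $H$ and $\operatorname{smax}$ from Section A.3. Let $\xi_1,\dots,\xi_h$ be independent exponential variables with mean $1$. Call coordinate $l$ stiff if $\xi_l\le1/4$, and soft otherwise. With $\rho=1/(2h)$, define
$$\omega(x)=\operatorname{smax}_\rho\Big(1,\ \big(2e^{-\xi_l}\sqrt h\,x_l\big)_{l\text{ stiff}}\Big),$$
$$F(x)=H\Big(1-\frac1{\sqrt h}\sum_lx_l+\frac14\sqrt{1+\|x\|^2}+\omega(x)\Big).$$
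This function is convex. For an absolute constant $C_0$, it is smooth with constant $C_0$ on soft coordinates and $C_0h^2$ on stiff ones.

For large $h$, at least half of the coordinates are soft with probability at least $0.99$. On this event, $F$ vanishes at the point that equals $9/\sqrt h$ on soft coordinates and $0$ elsewhere. Then $F(9x)/(81C_0)$ satisfies Assumption 1.

**Exposing the variables.** For a query $x$ and a level $w>0$, put
$$b_l(w)=\min\Big\{\tfrac14,\ \ln\max\{1,\ 2\sqrt h\,x_l/w\}\Big\}.$$
Lower $w$ continuously from infinity, revealing $\min\{\xi_l,b_l(w)\}$ for every $l$. Stop at $(1-\rho)w^*$, where $w^*\ge1$ is the largest entry in the definition of $\omega(x)$. This reveals every entry within $\rho$ of the maximum, so it determines the answer to the query.

The *exposure* of $l$ is the largest value of $\min\{\xi_l,b_l\}$ revealed over all queries so far. By memorylessness, new values $\xi_l$ are uncovered at rate one per unit of total exposure.

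During one query, the expected exposure added before reaching $w^*$ is at most $1$. Indeed, this phase ends no later than the first newly uncovered value. The remaining decrease in $w$ adds at most $h\ln\frac1{1-\rho}\le1$. So after $r$ queries, the total exposure and the number of uncovered values each have expectation at most $2r$.

**Bounding the progress.** Call $l$ *resolved* if $\xi_l$ has been uncovered or its exposure equals $1/4$. Treat the output as one more query. The expected number of resolved coordinates is at most $10(QP+1)\le20ch$. For small $c$, at most $h/16$ are resolved with probability at least $0.99$.

Every unresolved coordinate has $b_l<1/4$ at the output, and hence $\hat x_l\le w^*/\sqrt h$. By Cauchy–Schwarz on the resolved coordinates,
$$\frac1{\sqrt h}\sum_l\hat x_l\le\frac14\|\hat x\|+w^*.$$
Therefore $F(\hat x)\ge H(1)=1/2$. Rescaling and averaging over the instances that satisfy Assumption 1 prove the theorem. ∎

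### A.5 Proof of Corollary 1

Strong convexity gives $\|x^*-x_0\|_L^2\le2\kappa\Delta$. Since every $L_l\ge1$, the function
$$y\mapsto\frac{f(x_0+\sqrt{2\kappa\Delta}\,y)}{2\kappa\Delta}$$
satisfies Assumption 1. Apply Theorem 1 with $\epsilon=1/(4\kappa)$ and $\sigma=0$. ∎
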